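# ADAPTIVE SAMPLING FROM A SMOOTH POSITIVE DENSITY IS EQUIVALENT TO GAUSSIAN WHITE NOISE UP TO o(n) ADDITIONAL OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper asks when the sequential estimation of a density and its mode reduces to a Gaussian problem, if the current estimate may be used to decide where to observe next. Allowing a vanishing fraction of additional observations, we find a necessary and sufficient condition for Hilbert balls and the exact smoothness threshold for Hölder classes. The unknown function is always assumed to be bounded away from zero.

Yamato [23] studied the estimate

$$\hat f_n(x)=\frac{n-1}{n}\hat f_{n-1}(x)+\frac1{nh_n^m}K\Big(\frac{x-X_n}{h_n}\Big),\tag{1.1}$$

which also occurs in Wolverton and Wagner [22]. He proved its asymptotic normality and the consistency of its mode, and left open the limit distribution of the mode. For later results on that question see Mokkadem, Pelletier and Thiam [13]. Such theorems treat one estimate under one sampling rule. But an estimate which is available at every moment can also guide the sampling, for instance towards the suspected mode. We seek a normal approximation which holds at once for all estimates, sampling rules and stopping rules.

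Let $\mathcal X$ be a Polish space, such as $[0,1]^m$ or $R^m$. Let $f$ be an unknown positive function on $\mathcal X$, and put $g=2\sqrt f$. At each *step* the statistician chooses a probability measure $w$ on $\mathcal X$, called the *allocation*. In *scheme P* the observation is

$$\text{a Poisson process on }\mathcal X\text{ with intensity measure }f\,dw.\tag{1.2}$$

If $f$ is a probability density with respect to $w_0$, the allocation $w_0$ yields a Poisson number, with mean one, of independent observations from $f$. This is ordinary sampling. The point allocation $\delta_x$ is the limit of narrow windows around $x$ and yields a count with mean $f(x)$. In *scheme G* the observation is

$$Y(\phi)=\int\phi g\,dw+W(\phi),\qquad\phi\in L^2(w),\tag{1.3}$$

where $W$ is a fresh Gaussian white noise on $L^2(w)$. For $w=\delta_x$ this is one $N(g(x),1)$ variable. A *procedure* chooses each allocation, the time to stop and a final decision by measurable, possibly randomized, rules based on the past.

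A *translator* from one scheme to another works in $n$ rounds and does not know $g$. In each round it receives an allocation, takes one or more steps of its own choice in the first scheme, and answers with an imitation of the observation of the second scheme. Steps beyond one per round are *additional*. Its *error* is the total variation distance between the imitated and the true law of the whole sequence of allocations and observations, maximized over all procedures and all $g$ in the class considered. We call two schemes *equivalent* if there are translators in both directions whose errors tend to zero and whose numbers of additional steps have a nonrandom bound $o(n)$.

From now on $K(x,x')$ is a continuous positive semidefinite kernel with $K(x,x)\le1$. Let $H$ be its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$, so that $g(x)=\langle g,K_x\rangle$. For $R>1$ put

$$\Theta=\{g\in H:\ \|g\|\le R,\ \ g\ge1/R\}.\tag{1.4}$$

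Our condition is that

$$\{K_x:x\in\mathcal X\}\ \text{is totally bounded in }H.\tag{1.5}$$

It holds for every continuous kernel when $\mathcal X$ is compact. We also use

$$J_w=\int K_x\otimes K_x\,w(dx),\qquad\gamma(t)=\sup_w\log\det(I+tJ_w).\tag{1.6}$$

For a fixed $L>1$, let $\mathcal F_\beta$ be the class of probability densities on $[0,1]^m$ with $f\ge1/L$ and with Hölder norm of order $\beta$ at most $L$.

Binary regression is covered by the same proofs. In *scheme B* a step at $x$ gives a success with probability $\sin^2(g(x)/2)$. When B is compared with G, only point allocations are allowed, and the condition $g\le\pi-1/R$ is added to (1.4).

For ordinary sampling on an interval, Nussbaum [16] proved equivalence with white noise in Le Cam's sense for $\beta>1/2$, and Brown and Zhang [7] showed that it fails at $\beta=1/2$. See [6] and [18] for Poisson processes and rates, [9] for generalized linear models, and [19] for multivariate regression. In these works the design does not depend on the responses. Comparison of sequential experiments is treated in [10], [12] and [15]. Gaussian limits for adaptive experiments with finitely many treatments are given in [1] and [11], under local alternatives. We know of no published result which is global over a nonparametric class and uniform over adaptive designs.

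Several tools are borrowed. The only special theorem used is that of Nacu and Peres [14] on simulating coins. Exact sampling of paths by Poisson thinning appears in [4], rejection sampling as a reduction between models in [5], and the splitting of a normal vector in [17]. The function $\gamma$ is a form of the information gain of [20], and Lemma 3 follows the argument of [21]. Our rule for taking additional steps is akin to spectral sparsification [3], [8]. The new point is that one non-Gaussian observation can be put into a Gaussian statistic, or taken out of it, exactly and with almost no loss. The translator then keeps one such statistic and corrects it successively, as in (1.1).

In section 2 we prove this exchange theorem.

In section 3 we show that (1.5) implies equivalence on $\Theta$, and hence on $\mathcal F_\beta$ for $\beta>m/2$. We apply this to the density and the mode.

In section 4 we show that (1.5) is necessary when $\Theta$ has an interior point, and that equivalence on $\mathcal F_\beta$ fails for $\beta\le m/2$.

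In section 5 we remove the additional steps when $\gamma(t)=O(t^a)$ with $a<1/6$, in particular for $\beta>3m$.

We have not decided whether the additional steps can be removed for $m/2<\beta\le3m$. Also, our translators use point allocations, so the results do not apply to a statistician who is confined to ordinary sampling.

## 2. Exact exchange of a single observation.

Fix $x$ and write $\theta=g(x)$. It lies in the known interval $\mathcal J=[1/R,R]$, cut off at $\pi-1/R$ when scheme B is involved. A *reading of weight $a$* is an $N(a\theta,a)$ variable. The *cost* of a construction is the expected number of fresh steps at $\delta_x$ which it takes, in whichever scheme is available. In sections 2 and 3, $C$ and the constants in $O(\cdot)$ depend only on $R$.

Let $y\in\{0,1\}$ be a *response* with probabilities $p_1=p(\theta)$ and $p_0=1-p(\theta)$, where $p$ is one of the links

$$p(\theta)=\frac{\theta^2}{4M},\qquad p(\theta)=1-e^{-\theta^2/4M},\qquad p(\theta)=\sin^2\frac\theta2.\tag{2.1}$$

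Here $M\ge4R^2$, and the third link is used only with scheme B. For $\theta_0\in\mathcal J$ and complex $|\theta-\theta_0|\le1/(2R)$ we have

$$p_y(\theta)=p_y(\theta_0)\exp\{s_y(\theta-\theta_0)-\tfrac12\sigma_y(\theta-\theta_0)^2+O(|\theta-\theta_0|^3)\},\tag{2.2}$$

with $|s_y|,|\sigma_y|\le C$. Differentiating $p_0+p_1=1$ gives

$$\sum_yp_y(\theta_0)s_y=0,\qquad\sum_yp_y(\theta_0)s_y^2=\sum_yp_y(\theta_0)\sigma_y=\iota,\tag{2.3}$$

where $\iota$ is the Fisher information at $\theta_0$. For the three links, respectively,

$$M\iota=1+O(1/M),\qquad1-C/M\le M\iota\le1,\qquad\iota=1.\tag{2.4}$$

For the first and third links $\log p_y$ is concave, so $\sigma_y\ge0$.

**THEOREM 1.** *Let $\Lambda$ be an integer exceeding a constant which depends only on $R$. Suppose that we know $\theta_0\in\mathcal J$ with*

$$|\theta-\theta_0|\le1/(4\sqrt\Lambda).\tag{2.5}$$

*Then each of the following can be done exactly, at a cost of at most $C\Lambda^{-1/2}\log^4\Lambda$.*

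*(a) Absorption. A response and an independent reading of weight $\Lambda-\iota$ are turned into a reading of weight $\Lambda$.*

*(b) Emission. For the first or third link, a reading of weight $\Lambda$ is turned into a response $y$ and a variable which, given $y$, is a reading of weight $\Lambda-\sigma_y$.*

We use the following theorem of Nacu and Peres [14]. *If $F$ is real analytic on a closed interval inside $(0,1)$ and has values in $(0,1)$, then a coin with probability $F(p)$ can be simulated exactly from tosses of a coin whose unknown probability $p$ lies in that interval. The number of tosses has exponential tails, uniformly in $p$.*

**LEMMA 1.** *Without knowing $\theta_0$, one can generate exactly, at cost $C$, a reading of weight one, or a response with the first or third link.*

**PROOF.** One step gives a coin with probability $e^{-\theta^2/4}$, $\Phi(\theta)$ or $\sin^2(\theta/2)$, according to the scheme. In each case $\theta$ is an analytic function of that probability. By [14] we obtain at cost $C$ coins with probabilities $(1+\tanh\theta)/2$ and $\theta^2/(2R^2)$, and also $\sin^2(\theta/2)$ when it is needed. Thinning the second coin gives the first link.

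Stop a Brownian motion with drift $\theta$ when it leaves $[-1,1]$, at time $t^*$ and on side $e=\pm1$. Its law has density $\exp(\theta e-\theta^2t^*/2)$ with respect to the driftless law. Draw $e$ with the first coin. Propose a driftless path conditioned to leave on side $e$. Toss the second coin a Poisson number of times with mean $R^2t^*$, and accept the path if there is no success. Otherwise propose again with the same $e$.

A given path is accepted with probability $e^{-\theta^2t^*/2}$, whose mean is $1/\cosh\theta$. Hence the accepted path has the required law and costs $C$. Join independent such paths until time one is passed, and take the value at time one. The expected number of paths is bounded, and Wald's identity bounds the cost. Thus the lemma is proved.

Put

$$\tau=\Lambda^{-1/2},\quad u=(\theta-\theta_0)/\tau,\quad T=4\log\Lambda,\quad\rho=\tau^3\log^4\Lambda,$$

so that $|u|\le1/4$. We record a reading $\zeta$ of weight $v\Lambda$ as $z=\tau(\zeta-v\Lambda\theta_0)$. It has the $N(uv,v)$ density

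$$\varphi_{u,v}(z)=\varphi_{0,v}(z)\,e^{uz-u^2v/2}.$$

The densities required in (a) and (b) are

$$q_u(z)=\varphi_{u,1}(z),\qquad q_u(y,z)=p_y(\theta)\varphi_{u,1-\sigma_y\tau^2}(z).\tag{2.6}$$

In both, the conditional variance $v$ of $z$ lies in $[1/2,1]$.

**LEMMA 2.** *Suppose that a trial either fails or gives an outcome, and that the outcome has subprobability density $\tilde q_u$ on $\{|z|\le T\}$. Suppose that, for each outcome in this set, $q_u/\tilde q_u$ is a known function of $u$, analytic on the complex disc $|u|\le1$ and satisfying there*

$$|q_u/\tilde q_u-1|\le\rho/2.\tag{2.7}$$

*Then one trial can be corrected to an exact sample from $q_u$ at cost $C\rho\Lambda$.*

**PROOF.** From $\Lambda$ readings of weight one we get a coin with probability $\Phi(u)$. By [14] we then get, at cost $C\Lambda$, a random sign with mean $2u$, and coins with probabilities $e^{u}/2$ and $e^{-u}/2$.

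Let $\chi(u)=\sum a_ju^j$ have real coefficients and satisfy $|\chi|\le1$ on the disc, so that $|a_j|\le1$. Choose $j\ge0$ with probability $2^{-j-1}$. Multiply $j$ independent signs with mean $2u$ and one sign with mean $a_j$. The product has mean $\chi(u)/2$. This gives a coin with probability $\frac12+\frac14\chi(u)$ at cost $C\Lambda$.

If the trial gives an outcome with $|z|\le T$, accept it with probability

$$(1-\rho)\frac{q_u}{\tilde q_u}=1-2\rho+2\rho\Big(\frac12+\frac{\chi(u)}4\Big),\qquad\chi=\frac{2(1-\rho)}\rho\Big(\frac{q_u}{\tilde q_u}-1\Big).$$

The coin just constructed is needed only with probability $2\rho$, so this costs $C\rho\Lambda$. The accepted outcomes have density $(1-\rho)q_u1_{\{|z|\le T\}}$. What remains of $q_u$ is

$$q_u\cdot\big(\rho1_{\{|z|\le T\}}+1_{\{|z|>T\}}\big),\tag{2.8}$$

and its mass is at most $2\rho$. It therefore suffices to sample from the normalization of (2.8) at cost $C\Lambda$, whenever no outcome has been accepted.

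By Lemma 1 a fresh sample from $q_u$ costs $C\Lambda$, since the weight of a reading can be lowered by scaling it and adding noise. Add to its real coordinate a uniformly chosen $j\in\{-1,0,1\}$, and call the result $z$. If $j=0$ and $|z|\le T$, accept with probability $1/2$. If $jz>T$, accept with probability

$$\tfrac12e^{ju}\cdot\rho^{-1}e^{-(|z|-1/2)/v}.$$

The second factor is known and at most one. In all other cases reject. For $jz>T$ we have $\varphi_{u,v}(z)/\varphi_{u,v}(z-j)=e^{ju-(|z|-1/2)/v}$. Hence the accepted density is (2.8) divided by $6\rho$, and its mass is at least $1/6$. Repeating until acceptance proves the lemma.

**PROOF OF THEOREM 1.** For $|b|\le C$ and $|z|\le T+1$, Taylor's formula gives

$$r_{y,b}(z):=\frac{\varphi_{0,1-b\tau^2}(z-s_y\tau)}{\varphi_{0,1}(z)}=1+s_y\tau z+\tfrac12(s_y^2-b)\tau^2(z^2-1)+O(T^3\tau^3).\tag{2.9}$$

By (2.2), for complex $|u|\le1$,

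$$p_y(\theta)\varphi_{u,1-b\tau^2}(z-s_y\tau)=p_y(\theta_0)\,r_{y,b}(z)\,\varphi_{u,1}(z)\exp\{\tfrac12u^2\tau^2(b-\sigma_y)+O(\tau^3)\}.\tag{2.10}$$

Note that $T^3\tau^3=o(\rho)$.

For (a), the trial adds $s_y\tau$ to the recorded reading and forgets $y$. Its density is the sum over $y$ of (2.10) with $b=\iota$. By (2.3) and (2.9), the terms of orders $\tau$ and $\tau^2$ cancel. Hence $\tilde q_u=q_u(1+O(T^3\tau^3))$, and (2.7) holds.

For (b), take $b=\sigma_y$. The same cancellation gives $\sum_yp_y(\theta_0)r_{y,\sigma_y}(z)=1+o(\rho)$. If the recorded reading has $|z|\le T+1$, the trial chooses $y$ with probability $(1-\rho/4)p_y(\theta_0)r_{y,\sigma_y}(z)$ and gives $(y,z-s_y\tau)$. In all remaining cases it fails. By (2.10), $q_u/\tilde q_u=(1-\rho/4)^{-1}e^{O(\tau^3)}$, and (2.7) holds again.

In both cases Lemma 2 applies, and $\rho\Lambda=\Lambda^{-1/2}\log^4\Lambda$. Thus the theorem is proved.

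## 3. Asymptotic equivalence.

**THEOREM 2.** *Suppose that (1.5) holds. Then P and G are equivalent on $\Theta$, and so are B and G. In a round with requested allocation $w$, the translators take one step with $w$ itself or at a point drawn from $w$. All other steps of the round are at points of the support of $w$.*

For point allocations, then, the translator follows the design of the procedure and only adds $o(n)$ replications.

**COROLLARY 1.** *For every $m$ and every $\beta>m/2$, P and G are equivalent on $\mathcal F_\beta$.*

**COROLLARY 2.** *Consider any subclass of $\Theta$ under (1.5), or of $\mathcal F_\beta$ with $\beta>m/2$.*

*(a) Every limit distribution attained by normalized estimates of the density or of the mode, using at most $n$ steps of one of the schemes P and G, is attained using at most $n+o(n)$ steps of the other.*

*(b) Let $N_P(r,\alpha)$ and $N_G(r,\alpha)$ be the least numbers of steps with which one can find $\hat x$ such that $f(\hat x)\ge\sup f-r$, with probability at least $1-\alpha$ throughout the subclass. For every $\varepsilon>0$ there is $n_\varepsilon$ such that, for all $r$ and $\alpha$,*

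$$N_P(r,\alpha+\varepsilon)\le(1+\varepsilon)N_G(r,\alpha)+n_\varepsilon.$$

*The same holds with P and G interchanged.*

We need two lemmas.

**LEMMA 3.** *If every $K_x$ is within $\delta$ of a fixed subspace of dimension $D$, then $\gamma(t)\le D\log(1+2t)+2t\delta^2$. In particular, (1.5) implies $\gamma(t)=o(t)$.*

**PROOF.** Let $\Pi$ be the projection on the subspace. Then $J_w\le2\Pi J_w\Pi+2\Pi^\perp J_w\Pi^\perp$. The first term has rank at most $D$ and norm at most 2. The second has trace at most $2\delta^2$. The lemma follows.

We now construct the translators, assuming for the moment that $H$ has finite dimension. A *store of weight $A$* is an $N(Ag,A)$ vector $Z$ in $H$, where $A$ is a known positive semidefinite operator.

We *deposit* an independent store by adding it to $Z$, and the weights add. If $A$ is invertible and $0\le B\le A$, we *withdraw* weight $B$ by forming

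$$Z'=BA^{-1}Z+N(0,B-BA^{-1}B).\tag{3.1}$$

A computation of means and covariances shows that $Z'$ and $Z-Z'$ are independent stores of weights $B$ and $A-B$.

A reading $\zeta$ of weight $a$ at $x$ is identified with the store $\zeta K_x$ of weight $aK_x\otimes K_x$. An observation (1.3) gives a store of weight $J_w$ through $\langle Z,h\rangle=Y(h)$, $h\in H$. Conversely, such a store gives an observation (1.3): we add fresh white noise on the orthogonal complement of the image of $H$ in $L^2(w)$.

The translator keeps one store, of initial weight $\lambda I$. For its current weight $A$ put

$$\ell(x)=\langle K_x,A^{-1}K_x\rangle,\qquad\kappa=1/(2\Lambda),\qquad M=\lceil\Lambda^{1/4}\rceil.$$

Let $w$ be the requested allocation. To *refill* means the following: as long as some $x$ in the support of $w$ has $\ell(x)>\kappa$, deposit a reading of weight one at such a point, made by Lemma 1. After a refill, a reading of weight $\Lambda$ can be withdrawn at any point of the support. Each round begins with a refill and continues as follows.

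*From P to G.* Draw $x$ from $w$ and take one step at $\delta_x$. Give each counted event an independent uniform label in $\{1,\dots,M\}$. The indicators that the labels occur are $M$ independent responses with the second link. For each in turn, withdraw a reading of weight $\Lambda-\iota$ at $x$, absorb the response, and deposit the result. Finally withdraw weight $J_w$ and form the answer (1.3).

*From G to P.* Take one step with $w$ and deposit the observation. Draw a Poisson number, with mean $M$, of independent candidate points from $w$. For each candidate in turn, refill, withdraw a reading of weight $\Lambda$ there, emit a response $y$ with the first link, and deposit the remaining reading. The answer consists of the candidates with $y=1$.

*Between B and G.* Proceed in the same way with the third link and $M=1$, using exactly one response or one candidate.

**LEMMA 4.** *Let $\Gamma=\gamma(n/\lambda)$, and let $\Lambda$ be large with $8\Lambda\Gamma\le n$. Suppose that the translator is given a true initial store. Suppose also that, at each use of Theorem 1, it is given a value $\theta_0$ satisfying (2.5). This value may depend on $g$, on the point, and on observations used for nothing else. Then the answers have exactly the required law. Apart from those observations, the expected number of additional steps is at most*

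$$C\big(\Lambda\Gamma+n\Lambda^{-1/4}\log^4\Lambda\big).\tag{3.2}$$

**PROOF.** Let the *record* consist of the allocations, answers, chosen points, emitted responses and values $\theta_0$ so far, together with the observations behind those values. It excludes the other readings, the absorbed responses and the numbers of steps spent. We claim that, given the record, $A$ is known and $Z$ is $N(Ag,A)$.

Every operation is chosen from the record and independent randomization. Deposits and withdrawals therefore preserve the claim. An absorption or emission uses only the withdrawn reading and fresh variables, so its result is independent of the rest of the store. By Theorem 1, the reading deposited afterwards has the correct law given the enlarged record. This proves the claim by induction. It also shows that each answer has the required conditional law. In the case of P, the answer is a Poisson process of intensity $M\,dw$ thinned with probability $f/M$.

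The expected number of uses of Theorem 1 is $nM$. Their cost is bounded by the second term of (3.2). It remains to bound the number $F$ of readings deposited in refills.

We follow $\log\det A$. If $B\ge0$ and $b=\operatorname{tr}A^{-1}B\le1/2$, then

$$\log\det(A\pm B)-\log\det A\ge\pm b-b^2.\tag{3.3}$$

Let $\bar\ell=\int\ell\,dw\le\kappa$, evaluated after the first refill of a round.

In a translation to G, the absorptions together add $M\iota K_x\otimes K_x$ to $A$. By (2.4) and (3.3), the expected gain is at least $(1-C\Lambda^{-1/4})\bar\ell-\kappa^2$. Since $A$ has only increased, the withdrawal of $J_w$ loses at most $\bar\ell+\kappa^2$.

In a translation from G, the deposit gains at least $\bar\ell-\kappa^2$. An emission replaces $A$ by $A-\sigma_yK_x\otimes K_x\ge(1-C\kappa)A$, while refills increase $A$. So after $j$ emissions the mean of $\ell$ at the next candidate is at most $(1-C\kappa)^{-j}\bar\ell$. Under the true $\theta$, (2.1) and (2.3)–(2.5) give $E\sigma_y\le M^{-1}(1+C\Lambda^{-1/4})$. If $N$ is the number of candidates, then

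$$E\sum_{j<N}(1-C\kappa)^{-j}\le M(1+C'M\kappa).$$

By (3.3), the emissions lose on average at most $(1+C\Lambda^{-1/4})\bar\ell+CM\kappa^2$.

Let $U$ be the total change of $\log\det A$ outside refills. In both directions we have obtained

$$EU\ge-Cn\kappa\Lambda^{-1/4}.\tag{3.4}$$

Each reading of a refill gains at least $\log(1+\kappa)\ge\kappa/2$. On the other hand, $\sigma_y\ge0$ in emissions and $M\iota\le1$ in absorptions. Hence $A\le\lambda I+(n+F)J_\pi$ for some probability measure $\pi$. Since $\gamma(st)\le s\gamma(t)$ for $s\ge1$,

$$\frac\kappa2F+U\le\gamma\Big(\frac{n+F}\lambda\Big)\le\Gamma+\frac{\Gamma F}n\le\Gamma+\frac\kappa4F.\tag{3.5}$$

This inequality also holds during a refill, and shows that each refill ends. From (3.4) and (3.5) we get $EF\le C(\Lambda\Gamma+n\Lambda^{-1/4})$. Each of these readings costs $C$. Thus the lemma is proved.

**PROOF OF THEOREM 2.** By (1.5) there is a projection $\Pi$ of finite rank with $\sup_x\|K_x-\Pi K_x\|\le n^{-2}$. Replacing $g$ by $\Pi g$ changes the law of any $2n$ steps by $O(1/n)$ in total variation. It increases neither $\gamma$ nor the distances between the $K_x$, and for large $n$ the function $\Pi g$ satisfies our bounds with $2R$ in place of $R$. The constants above do not depend on the dimension. We may therefore assume that $H$ has finite dimension.

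Fix $0<\varepsilon<1$. Take $\lambda=(\varepsilon/R)^2$, and take $\Lambda$ so large that the second term of (3.2) is at most $\varepsilon^2n/2$. Start the translator with an $N(0,\lambda I)$ vector. This is within $\varepsilon$ in total variation of a true store.

Partition $\mathcal X$, independently of $n$, into finitely many Borel sets on each of which $\|K_x-K_{x'}\|\le1/(8R\sqrt\Lambda)$. When Theorem 1 is first needed in one of these sets, average a fixed large number of readings of weight one at the point concerned. Project the average on $\mathcal J$ and use it as $\theta_0$ throughout the set. With probability at least $1-\varepsilon$, (2.5) then holds at every use. The cost of this is bounded independently of $n$.

Once $\lfloor\varepsilon n\rfloor$ additional steps are spent, the translator takes no more of them and answers arbitrarily. Compare it with the ideal translator which starts from a true store, uses $g(x)$ in place of any $\theta_0$ violating (2.5), and is never cut off. By Lemmas 3 and 4, for large $n$ the ideal translator is exact and takes at most $\varepsilon^2n$ additional steps on average. By Markov's inequality, the two can be coupled to agree except with probability $3\varepsilon$. Letting $\varepsilon$ decrease slowly with $n$ proves the theorem.

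**PROOF OF THE COROLLARIES.** Choose $m/2<s<\beta$, and let $K$ be proportional to

$$\sum_{j\in Z^m}(1+|j|)^{-2s}\cos\pi j\cdot(x-x').\tag{3.6}$$

This kernel is continuous on $[0,1]^m$. The functions $2\sqrt f$, $f\in\mathcal F_\beta$, extend to functions of period 2 with bounded Hölder norms, and hence with bounded Sobolev norms of order $s$. So they lie in $\Theta$ for some $R$, which proves Corollary 1. Corollary 2 follows by running the given procedure on the answers of the translator.

## 4. Necessity of the conditions.

**THEOREM 3.** *Suppose that $\Theta$ has an interior point $g_0$ in $H$ and that (1.5) fails. Then no sequence of translators from P to G, or from B to G, has $o(n)$ additional steps and error tending to zero.*

The translators here may take their steps anywhere.

**PROOF.** Suppose that such translators from P to G exist. The $K_x$ are bounded but not totally bounded, so

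$$d=\inf_V\sup_x\operatorname{dist}(K_x,V)>0,$$

where $V$ runs over subspaces of finite dimension. For given $n\ge2$, choose $V_0$ for which the supremum is at most $d(1+1/n)$. Choose $x_i$ successively with $\operatorname{dist}(K_{x_i},V_{i-1})\ge d(1-1/n)$, and let $V_i$ be spanned by $V_{i-1}$ and $K_{x_i}$. Let $h_i$ be the unit vector of $V_i\ominus V_{i-1}$, with a suitable sign, divided by $d$. Then

$$h_i(x_i)\ge1-1/n,\qquad\sum_ih_i(x)^2\le(1+1/n)^2\quad\text{for all }x.\tag{4.1}$$

There is $u_0>0$ such that $g_0+uh_i\in\Theta$ for all $0\le u\le u_0$, $i$ and $n$.

Request the points $x_{i_1},\dots,x_{i_n}$, with independent indices uniform on $\{1,\dots,n^2\}$, and choose a round $t$ uniformly. Under $g_0$, round $t$ has more than one step with probability $o(1)$. Also, the steps before round $t$ do not depend on $i_t$. By (4.1), the sum of $\int h_{i_t}^2dw$ over their allocations has mean $O(1/n)$. We can therefore fix the indices and $t$ so that both quantities tend to zero. Write $h=h_{i_t}$ and $x=x_{i_t}$.

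By the chain rule for relative entropy, the laws of the history before round $t$ under $g_0$ and $g_0+uh$ differ by $o(1)$ in total variation. Let $w$ be the allocation of the first step of round $t$, let $X_j$ be the points observed in it, and let $L_u$ be the likelihood ratio of that step. Its score is

$$S=\sum_j\frac{2h(X_j)}{g_0(X_j)}-\frac12\int g_0h\,dw.$$

The moment formulae for Poisson processes give, under $g_0$,

$$E(L_u-1-uS)^2\le Cu^4,\qquad ES^6\le C.\tag{4.2}$$

Given $w$, the score has mean zero and variance $v=\int h^2dw\le(1+1/n)^2$. Its fourth cumulant is $4\int h^4g_0^{-2}dw\ge4v^2/R^2$. Hence

$$ES^4\ge(3+4R^{-2})(ES^2)^2.\tag{4.3}$$

Let $Y$ be the answer of round $t$ minus $g_0(x)$ if the round has only one step, and zero otherwise. By (4.2) and Schwarz's inequality, a second step has probability $o(1)$ under $g_0+uh$ also. So the law of $Y$ under $g_0+uh$ tends to $N(u,1)$.

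Pass to a subsequence along which $(S,Y)$ converges in law under $g_0$, and use the same letters for the limit. Let $\xi$ be standard normal. By (4.2), for every continuous $\phi$ with $|\phi|\le1$,

$$|E\phi(Y)+uE[S\phi(Y)]-E\phi(\xi+u)|\le Cu^2.$$

Letting $u\to0$ shows that $Y$ is standard normal and $E[S\mid Y]=Y$. Since $ES^2\le1$, it follows that $S=Y$. But (4.3) passes to the limit, and contradicts $EY^4=3$.

For B the same argument gives $S=Y$, which is impossible because the score of one binary step is bounded. Thus the theorem is proved.

For rough densities, even a constant multiple of the number of steps is not enough.

**THEOREM 4.** *Let $0<\beta\le m/2$ and $b\ge1$. There is $c>0$ such that, for all large $n$, some procedure with $n$ steps in G has the following property. For every procedure with at most $bn$ steps in P, there is $f\in\mathcal F_\beta$ under which the laws of the two decisions differ by at least $c$ in total variation.*

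**PROOF.** We adapt the problem of guessing signs used in [7]. Divide $[0,1]^m$ into $D\sim an$ equal cubes, where $a$ is a large constant. Let $\psi\ne0$ be smooth, supported inside the unit cube and odd about its centre, with $|\psi|\le1$. Let $\psi_j$ be its rescaled copy on the $j$th cube. Put

$$f_\omega=1+\epsilon\sum_j\omega_j\psi_j,\qquad\epsilon=c_0D^{-1/2},$$

with independent uniform signs $\omega_j$. Since $\beta\le m/2$, these densities lie in $\mathcal F_\beta$ for a small $c_0$ not depending on $a$. A decision is a vector of signs $\hat\omega$. It succeeds if $\sum\omega_j\hat\omega_j>0$.

In G, use Lebesgue measure at each step, and let $\hat\omega_j$ be the sign of the sum of the $n$ values $Y(\psi_j)$. The products $\omega_j\hat\omega_j$ are independent, with a common mean asymptotic to $(2/\pi)^{1/2}\|\psi\|_2\,\epsilon(n/D)^{1/2}$. Hence the probability of success tends to $\Phi(c_1a^{-1/2})$, where $c_1>0$ does not depend on $a$.

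A step of P with allocation $w$ can be generated as follows. Take a Poisson process of intensity $(1-\epsilon)dw$. Add a second one, of intensity $2\epsilon\,dw$, thinned with probability $(f_\omega-1+\epsilon)/(2\epsilon)$. Disclose $\omega_j$ whenever the second process, before thinning, has a point in the $j$th cube.

The number $N$ of disclosed signs has mean at most $2\epsilon bn$. Given all observations and disclosures, the other signs are still independent and uniform. The bound for the largest binomial probability shows that the probability of success is at most

$$\frac12+\frac{C(EN+1)}{\sqrt D}\le\frac12+\frac{2Cc_0b}a+o(1).$$

For large $a$ this stays below $\Phi(c_1a^{-1/2})$ by a positive amount. Thus the theorem is proved.

## 5. Comparison at equal numbers of steps.

For smoother classes the additional steps can be recovered from the procedure itself.

**THEOREM 5.** *Suppose that (1.5) holds and that $\gamma(t)=O(t^a)$ for some $0<a<1/6$. Then there are numbers $\varepsilon_n\to0$ with the following property. For every procedure with at most $n$ steps in one of the schemes P and G, there is a procedure with at most $n$ steps in the other whose decision has the same law up to $\varepsilon_n$ in total variation, for all $g\in\Theta$. In particular this holds on $\mathcal F_\beta$ for $\beta>3m$.*

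**PROOF.** As before, we may assume that $H$ has finite dimension. Constants may now depend on the bound for $\gamma$. Put $\eta=n^{-1/6}$ and $N=\lceil\eta n/\log n\rceil$.

We first construct a preliminary estimate. Start from $A=I$. Choose a point $x_i$ at which $\ell$ is at least half its supremum, add $K_{x_i}\otimes K_{x_i}$ to $A$, and do this $N$ times. The function $\ell$ decreases and is at most one, and finally $\log\det A\le\gamma(N)$. Hence at the end

$$\sup_x\ell(x)\le\delta^2:=4\gamma(N)/N\le Cn^{a-5/6}\log n.\tag{5.1}$$

Take readings $\zeta_i$ of weight one at these points. By Lemma 1 this costs $o(\eta n)$. Put $\tilde g=A^{-1}\sum\zeta_iK_{x_i}$. At each $x$, the error $\tilde g(x)-g(x)$ is normal with variance at most $\delta^2$. Its mean is $-\langle K_x,A^{-1}g\rangle$, of modulus at most $R\delta$. Let $\hat g(x)$ be the projection of $\tilde g(x)$ on $\mathcal J$.

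Next we shorten the given procedure within its own scheme, by mixing in artificial observations in the manner of [2]. After computing $\hat g$, answer each request with probability $3\eta$ by an observation simulated from $\hat g$, and otherwise by a true step. Let $Q$ and $\hat Q$ be the true and simulated laws for the allocation $w$. In either scheme,

$$\mathrm{KL}\big(Q\,\|\,(1-3\eta)Q+3\eta\hat Q\big)\le\frac{9\eta^2}{1-3\eta}\chi^2(\hat Q\,\|\,Q)\le C\eta^2\int(\hat g-g)^2dw.$$

Under the true law of the procedure, the allocations are independent of $\hat g$. By the chain rule and (5.1), the total relative entropy is at most $Cn\eta^2\delta^2\to0$. With probability tending to one, the new procedure takes at most $(1-\eta)n$ steps, including those for $\hat g$. We cut it off there.

Finally we translate the shortened procedure. Take

$$c=\tfrac12(\tfrac16-a),\qquad\Lambda=\lceil n^{2/3+c}\rceil,\qquad\lambda=1/\log n.$$

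Then $8\Lambda\Gamma\le n$ for large $n$, and (3.2) is $o(\eta n)$. Obtain the values $\theta_0$ from an independent copy of the preliminary estimate.

By (5.1), $\Lambda\delta^2\le Cn^{-c}\log n$. So at any fixed point, (2.5) fails with probability smaller than every power of $1/n$. The ideal translator in the proof of Theorem 2 is exact whatever this estimate may be, so the allocations it receives are independent of the estimate. It applies Theorem 1 at points drawn from those allocations, at most $nM$ times on average. Hence it meets a violation of (2.5) with probability $o(1)$.

The comparison in the proof of Theorem 2 now gives a translator with at most $\eta n$ additional steps and error tending to zero. The total number of steps is at most $n$.

For the kernel (3.6), apply Lemma 3 to the frequencies $|j|\le t^{1/(2s)}$. This gives $\gamma(t)=O(t^{m/(2s)}\log t)$, and for $\beta>3m$ we may take $s>3m$. Thus the theorem is proved.

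## References

[1] K. Adusumilli (2023), Optimal Tests Following Sequential Experiments, working paper, University of Pennsylvania.

[2] B. Axelrod, S. Garg, V. Sharan and G. Valiant (2020), Sample Amplification: Increasing Dataset Size Even When Learning Is Impossible, Proc. ICML.

[3] J. Batson, D. A. Spielman and N. Srivastava (2012), Twice-Ramanujan Sparsifiers, SIAM J. Comput., Vol. 41, pp. 1704-1721.

[4] A. Beskos, O. Papaspiliopoulos and G. O. Roberts (2006), Retrospective Exact Simulation of Diffusion Sample Paths with Applications, Bernoulli, Vol. 12, pp. 1077-1098.

[5] M. Brennan, G. Bresler and W. Huleihel (2018), Reducibility and Computational Lower Bounds for Problems with Planted Sparse Structure, Proc. COLT.

[6] L. D. Brown, A. V. Carter, M. G. Low and C.-H. Zhang (2004), Equivalence Theory for Density Estimation, Poisson Processes and Gaussian White Noise with Drift, Ann. Statist., Vol. 32, pp. 2074-2097.

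[7] L. D. Brown and C.-H. Zhang (1998), Asymptotic Nonequivalence of Nonparametric Experiments When the Smoothness Index Is 1/2, Ann. Statist., Vol. 26, pp. 279-287.

[8] M. B. Cohen, C. Musco and J. Pachocki (2016), Online Row Sampling, Proc. APPROX/RANDOM.

[9] I. Grama and M. Nussbaum (1998), Asymptotic Equivalence for Nonparametric Generalized Linear Models, Probab. Theory Related Fields, Vol. 111, pp. 167-214.

[10] E. Greenshtein (1996), Comparison of Sequential Experiments, Ann. Statist., Vol. 24, pp. 436-448.

[11] K. Hirano and J. R. Porter (2023), Asymptotic Representations for Sequential Decisions, Adaptive Experiments, and Batched Bandits, arXiv:2302.03117.

[12] Z. Li and T. Liu (2026), Ranking Experiments under Sequential Sampling, arXiv:2608.19897.

[13] A. Mokkadem, M. Pelletier and B. Thiam (2008), Joint Behaviour of Semirecursive Kernel Estimators of the Location and of the Size of the Mode of a Probability Density Function, arXiv:0801.2070.

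[14] Ş. Nacu and Y. Peres (2005), Fast Simulation of New Coins from Old, Ann. Appl. Probab., Vol. 15, pp. 93-115.

[15] E. Norberg (2002), Comparison of Statistical Experiments with Filtered Probability Spaces, Statist. Decisions, Vol. 20.

[16] M. Nussbaum (1996), Asymptotic Equivalence of Density Estimation and Gaussian White Noise, Ann. Statist., Vol. 24, pp. 2399-2430.

[17] D. G. Rasines and G. A. Young (2023), Splitting Strategies for Post-Selection Inference, Biometrika, Vol. 110, pp. 597-614.

[18] K. Ray and J. Schmidt-Hieber (2018), The Le Cam Distance between Density Estimation, Poisson Processes and Gaussian White Noise, Math. Stat. Learn., Vol. 1, pp. 101-170.

[19] M. Reiß (2008), Asymptotic Equivalence for Nonparametric Regression with Multivariate and Random Design, Ann. Statist., Vol. 36, pp. 1957-1982.

[20] N. Srinivas, A. Krause, S. Kakade and M. Seeger (2010), Gaussian Process Optimization in the Bandit Setting: No Regret and Experimental Design, Proc. ICML.

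[21] S. Vakili, K. Khezeli and V. Picheny (2021), On Information Gain and Regret Bounds in Gaussian Process Bandits, Proc. AISTATS.

[22] C. T. Wolverton and T. J. Wagner (1969), Asymptotically Optimal Discriminant Functions for Pattern Classification, IEEE Trans. Information Theory, Vol. IT-15, pp. 258-265.

[23] H. Yamato (1971), Sequential Estimation of a Continuous Probability Density Function and Mode, Bull. Math. Statist., Vol. 14, No. 3-4, pp. 1-12.
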